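# Implicitly Constrained Stochastic Gradient Descent: Removing $k$ Eigenvalues from One-pass Least Squares with $\tilde O(d+k^2)$ Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large eigenvalues of the feature covariance force Stochastic Gradient Descent (SGD) to take small steps. The usual remedies store the offending directions, which costs $kd$ numbers for $k$ directions in $\mathbb R^d$. In this paper, we show that these directions need not be stored. We present Implicitly Constrained Stochastic Gradient Descent (ICSGD), a one-pass algorithm with $\tilde O(d+k^2)$ memory. Under fourth moment conditions, it attains the risk bound of ridge regression with parameter $\lambda$, up to a constant factor and $\tilde O(k)$ extra degrees of freedom, from
$$\tilde O\Big(k+\sum_{j>k}\min\big\{\lambda_j/\lambda,\ \sqrt{\lambda_j/\lambda}\big\}\Big)$$
samples, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. No spectral gap or strong convexity is assumed. In particular, with $O(d)$ amortized time per sample and $\tilde O(d)$ memory, the $\sqrt d$ largest eigenvalues affect the sample size only through logarithms.

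**Categories and Subject Descriptors:** G.1.6 [Optimization]: Least squares methods; I.2.6 [Learning]: Parameter learning

**General Terms:** Algorithms, Theory

**Keywords:** Streaming least squares, preconditioning, sketching, memory

## 1. INTRODUCTION

In one-pass least squares, a learner reads $n$ independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ and seeks a minimizer $\mathbf w^*$ of $\mathbb E(y-\mathbf w^\top\mathbf x)^2$. With $\mathbf H=\mathbb E\,\mathbf x\mathbf x^\top$, the excess risk is $R(\mathbf w)=\|\mathbf w-\mathbf w^*\|_{\mathbf H}^2$. We assume
$$\mathbb E(\mathbf v^\top\mathbf x)^4\le\alpha\|\mathbf v\|_{\mathbf H}^4\ \text{ for all }\mathbf v,\qquad \mathbb E\big[(y-\mathbf x^\top\mathbf w^*)^2\mathbf x\mathbf x^\top\big]\preceq\sigma^2\mathbf H, \tag{1}$$
where $\alpha\ge1$. Gaussian features have $\alpha=3$. The model may be misspecified, and $\mathbf H$ is unknown and may be singular.

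The second order benchmark is ridge regression, which Recursive Least Squares (RLS) computes with $O(d^2)$ memory. Its standard risk bound [9] has the form $B(\lambda)+\sigma^2D(\lambda)/n$, where
$$B(\lambda)=\min_{\mathbf u}\big\{R(\mathbf u)+\lambda\|\mathbf u\|^2\big\},\qquad D(\lambda)=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\lambda}\Big)^2 .$$
Averaged SGD uses $O(d)$ memory, but its guarantees reach this level only when $n\gtrsim\operatorname{tr}\mathbf H/\lambda$ [1, 22]. Momentum improves the threshold [10, 21], which still grows polynomially with $\lambda_1$.

Mu, Ding, Zhou and Tao [15] proposed Constrained SGD (CSGD) to obtain second order behavior at first order cost. The normal equation of the intercept says that the regression line passes through the mean point $(\bar{\mathbf x},\bar y)$. CSGD stores a running estimate of this equation and projects onto it. On the exact constraint, $\mathbf H$ acts as $\mathbf H-\bar{\mathbf x}\bar{\mathbf x}^\top$, so one large direction disappears for $O(d)$ memory. How many directions can be removed at that cost?

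Storing $k$ such equations takes $kd$ numbers. So do sketched preconditioners [7, 8], sketched Newton methods [13] and block projection methods [5]. A recent study of preconditioning with momentum proves a memory lower bound for encoding the preconditioner [23]. Two other approaches avoid this cost. Regression on a $k$-dimensional random projection [14] needs only a $k\times k$ matrix, but its approximation error does not decrease with $n$. Alternating large and small steps [11] works for spectra with few clusters, at a cost exponential in their number.

In this paper, we impose $\tilde O(k)$ random combinations of the normal equations without storing them. Fresh samples restore the constraints after each step. Further fresh samples cancel the part of the stochastic gradient that would make a large step unstable. Define
$$\varphi(x)=\min\{x,\sqrt x\},\qquad N_k(\lambda)=k+\sum_{j>k}\varphi(\lambda_j/\lambda). \tag{2}$$
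Our results are as follows.

- With $\tilde O(d+k^2)$ memory, $4b$ samples simulate an exactly unbiased minibatch gradient, of effective size $\Omega(b)$, for a quadratic with the same minimizer and without the $k$ large eigenvalues (Theorem 3.2).
- ICSGD has excess risk $O\big(B(\lambda)+\sigma^2(D(\lambda)+\tilde O(k))/n\big)$ once $n\ge\tilde O(\alpha N_k(\lambda))$ (Theorem 4.1). For $k\le\sqrt d$, it uses $\tilde O(d)$ memory and $O(d)$ amortized time per sample.
- For spectra $j^{-a}$ with $a>2$, at every memory size between $d$ and $d^2$, our bound on the sample overhead over RLS is the square root of the bound obtained by filling that memory with exact eigenvectors (Section 5.1).

Several ingredients have earlier sources. Eliminating a coarse subspace is the classical deflation method [16], and sketched preconditioners are applied by inner iterations in [6]. Both use exact matrix products, whereas sampled products carry noise at the scale of the large eigenvalues. The proof of Theorem 2.1 follows the block argument of [4]. The insensitivity of our gradient to errors in the constraints is a form of Neyman orthogonality. Our outer loop is aggregated momentum [12], and its analysis uses the transfer function viewpoint by which Yarotsky [21] obtained accelerated exponents for power laws. The main new step is the gradient simulation of Section 3.

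**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, and $\mathbf A^+$ is the pseudoinverse. We apply $\mathbf H^{-1/2}$ only to vectors in the range of $\mathbf H$. The letter $C$ denotes absolute constants, and $\tilde O$ hides polylogarithmic factors. We abbreviate $B(\lambda),D(\lambda),N_k(\lambda)$ to $B,D,N$. Time and memory count arithmetic operations and real numbers.

## 2. IMPLICITLY CONSTRAINED STOCHASTIC GRADIENT DESCENT

For any $\mathbf S\in\mathbb R^{m\times d}$, the optimum satisfies
$$\mathbf S\big(\mathbf H\mathbf w-\mathbb E[y\mathbf x]\big)=\mathbf 0. \tag{3}$$
The constraint of CSGD is the case in which $\mathbf S$ selects the intercept. We take $\mathbf S$ random and keep only an $m\times m$ approximation to $(\mathbf S\mathbf H\mathbf S^\top)^+$.

### 2.1 ICSGD algorithm

The inputs are $n$, $\alpha$, an integer $1\le k\le d$, $\lambda>0$, $\delta\in(0,1)$, and any bound $\Lambda\ge\max\{1,\operatorname{tr}\mathbf H/\lambda\}$. For a large absolute constant $c_1$, put
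$$\ell=\lceil\log(2nd\Lambda/\delta)\rceil,\qquad m=\min\{d,\lceil c_1(k+\ell)\ell\rceil\},\qquad r=8\ell,\qquad \zeta=1/\Lambda,$$
$$b_0=\lceil20\alpha\rceil mr,\qquad b=rb_0,\qquad \tau=\lfloor n/(16b)\rfloor .$$
Note that $(7/8)^r\le\zeta/n$.

**Setup.** If $m=d$, let $\mathbf S=\mathbf I$. Otherwise let $\mathbf S$ be a subsampled randomized Hadamard transform with $m$ rows, with inputs padded by zeros to a power of two. It occupies $O(d)$ memory, and $\mathbf S$ and $\mathbf S^\top$ can be applied in $O(d\log d)$ time. Read $64\ell$ batches of $\lceil c_1\alpha(m+\ell)\rceil$ samples. Let $\hat{\mathbf C}_i$ be the average of $\mathbf S\mathbf x\mathbf x^\top\mathbf S^\top$ over batch $i$, and set
$$\mathbf M=\frac1{128\ell}\sum_i\hat{\mathbf C}_i^+,\qquad \mathbf Q=\mathbf S^\top\mathbf M\mathbf S .$$
The matrix $\mathbf Q$ is kept in factored form.

**Minibatches.** Each occurrence of
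$$\hat{\mathbf g}_{n'}(\mathbf w)=\frac1{n'}\sum_{i=1}^{n'}\mathbf x_i(\mathbf x_i^\top\mathbf w-y_i)\qquad\text{or}\qquad\hat{\mathbf H}_{n'}\mathbf v=\frac1{n'}\sum_{i=1}^{n'}\mathbf x_i(\mathbf x_i^\top\mathbf v)$$
uses $n'$ fresh samples. The sum is accumulated in one vector, so no sample is retained.

**Learning rates.** Let $J$ be the integer for which $\theta=2^{1-J}$ satisfies $\ell^2\le\theta\tau<2\ell^2$. Put $\beta_i=(1-2^{-i})/(1+2^{-i})$ for $0\le i<J$, and $\rho=\beta_{J-1}$. Define
$$h(z)=\frac{2\gamma z}{1-z}\sum_{i=0}^{J-1}\frac{1+\beta_i}{1-\beta_iz}, \tag{4}$$
where $\gamma>0$ is determined by $h(\rho)=1/\lambda$.

> **Algorithm 1** Implicitly Constrained Stochastic Gradient Descent (ICSGD)
>
> **Project**$(\mathbf w;n_1,\dots,n_r)$: for $i=1,\dots,r$, set $\mathbf w\leftarrow\mathbf w-\mathbf Q\hat{\mathbf g}_{n_i}(\mathbf w)$. Return $\mathbf w$.
>
> **Gradient**$(\mathbf w)$:
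> 1. Set $\mathbf u=\text{Project}(\mathbf w;b_0,\dots,b_0)$ and $\mathbf g=\hat{\mathbf g}_b(\mathbf u)$.
> 2. Repeat $r$ times: $\mathbf g\leftarrow\mathbf g-\hat{\mathbf H}_{b_0}\mathbf Q\mathbf g$.
> 3. Return $\mathbf g+\zeta\hat{\mathbf g}_b(\mathbf w)$.
>
> **Main**:
> 1. Run the setup. Set $\mathbf w_0=\mathbf v^{(0)}=\dots=\mathbf v^{(J-1)}=\mathbf 0$.
> 2. For $t=0,\dots,2\tau-1$:
>    - $\mathbf g_t=\text{Gradient}(\mathbf w_t)$;
>    - $\mathbf v^{(i)}\leftarrow\rho\big(\beta_i\mathbf v^{(i)}-2\gamma(1+\beta_i)\mathbf g_t\big)$ for every $i$;
>    - $\mathbf w_{t+1}=\rho\mathbf w_t+\sum_i\mathbf v^{(i)}$.
> 3. Let $\bar{\mathbf w}=\frac1\tau\sum_{t=\tau+1}^{2\tau}\mathbf w_t$.
> 4. Return $\hat{\mathbf w}=\text{Project}(\bar{\mathbf w};n_1,\dots,n_r)$, where $n_i=b_0+\big\lfloor\frac n{128}(\frac{15}{16})^{r-i}\big\rfloor$.

### 2.2 Sketched normal equation constraint

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf H^{1/2}\mathbf S^\top$, and let $\mathbf H_c=\mathbf H^{1/2}(\mathbf I-\mathbf P)\mathbf H^{1/2}$. Then
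$$\|\mathbf v\|_{\mathbf H_c}^2=\min_{\mathbf a}\|\mathbf v-\mathbf S^\top\mathbf a\|_{\mathbf H}^2. \tag{5}$$
Thus $\|\mathbf w-\mathbf w^*\|_{\mathbf H_c}^2$ is the risk that remains when $\mathbf w$ is moved along the rows of $\mathbf S$ until it satisfies Eq.(3).

The function $\varphi$ is increasing and concave with $\varphi(0)=0$, hence subadditive. On positive semidefinite matrices, $\operatorname{tr}\varphi(\cdot)$ is monotone by Weyl's inequality, and Rotfel'd's inequality gives $\operatorname{tr}\varphi(\mathbf X+\mathbf Y)\le\operatorname{tr}\varphi(\mathbf X)+\operatorname{tr}\varphi(\mathbf Y)$ [2].

**THEOREM 2.1.** (Spectrum under the constraint) *With probability at least $1-\delta/2$,*
$$\operatorname{tr}\varphi(\mathbf H_c/\lambda)\le3(N-k),\qquad k\,\varphi(\|\mathbf H_c\|/\lambda)\le2(N-k).$$

PROOF. If $m=d$, then $\mathbf H_c=\mathbf 0$. Otherwise we use the following embedding theorem [3]. If $\mathbf U$ is fixed with $p$ orthonormal columns and $m\ge C(p+\log(d/\delta'))\log(d/\delta')$, then $\|\mathbf U^\top\mathbf S^\top\mathbf S\mathbf U-\mathbf I\|\le1/2$ with probability at least $1-\delta'$.

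Split the ordered eigenvectors of $\mathbf H$ into blocks $\mathbf U_0,\mathbf U_1,\dots$ of size $2k$, the last possibly smaller. Apply the embedding theorem to every $[\mathbf U_0\ \mathbf U_i]$ with $\delta'=\delta/(2d)$. With $\mathbf G=\mathbf U_0^\top\mathbf S^\top\mathbf S\mathbf U_0$, we obtain
$$\|\mathbf G^{-1}\|\le2,\qquad\|\mathbf U_i^\top\mathbf S^\top\mathbf S\mathbf U_0\|\le1/2\quad(i\ge1).$$
Let $\mathbf H_>$ be $\mathbf H$ with its first $2k$ eigenvalues set to zero, and let $\mathbf E=\mathbf H_>^{1/2}\mathbf S^\top\mathbf S\mathbf U_0\mathbf G^{-1}$. Then $\mathbf E$ has rank at most $2k$. Summing over the blocks gives $\|\mathbf E\|^2\le\mu$, where $\mu=\sum_{i\ge1}\lambda_{2ik+1}$.

In Eq.(5), choose $\mathbf a=\mathbf S\mathbf U_0\mathbf G^{-1}\mathbf U_0^\top\mathbf v$. This makes $\mathbf v-\mathbf S^\top\mathbf a$ orthogonal to $\mathbf U_0$, so
$$\mathbf H_c\preceq\mathbf Z^\top\mathbf Z,\qquad\text{where }\mathbf Z=\mathbf H_>^{1/2}-\mathbf E\mathbf U_0^\top\ \text{ and }\ \mathbf Z\mathbf Z^\top=\mathbf H_>+\mathbf E\mathbf E^\top .$$
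Hence $\|\mathbf H_c\|\le2\mu$ and $\operatorname{tr}\varphi(\mathbf H_c/\lambda)\le(N-k)+2k\varphi(\mu/\lambda)$. Each $\lambda_{2ik+1}$ is at most each of the $k$ eigenvalues preceding it, so
$$k\varphi(\mu/\lambda)\le k\sum_{i\ge1}\varphi(\lambda_{2ik+1}/\lambda)\le N-k .$$
Both claims follow. □

Fourth moments give good lower bounds on an empirical covariance, but poor upper bounds. Averaging the inverses avoids this difficulty.

**PROPOSITION 2.2.** (Constraint estimation bound) *Let $\boldsymbol\Pi=\mathbf H^{1/2}\mathbf Q\mathbf H^{1/2}$. For each $\mathbf S$, with probability at least $1-\delta/2$, we have $\frac18\mathbf P\preceq\boldsymbol\Pi\preceq\mathbf P$.*

PROOF. The matrix $\boldsymbol\Pi$ vanishes on the kernel of $\mathbf P$, so we work in the range of $\mathbf P$. This space has dimension at most $m$, and $\mathbf P\mathbf H^{-1/2}\mathbf x$ is isotropic in it. Let $\mathbf Y_i$ be the empirical second moment of this vector in batch $i$.

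Oliveira [17] proves that, for an isotropic vector in dimension at most $m$ satisfying the first condition of Eq.(1), $C\alpha(m+\log(2/\delta'))$ samples give $\mathbf Y_i\succeq\mathbf I/2$ with probability at least $1-\delta'$. Call this event $\mathcal E_i$. All the $\mathcal E_i$ hold with probability at least $1-\delta/4$.

Condition on these events. The matrices $\mathbf Y_i^{-1}$ remain independent and are at most $2\mathbf I$. By operator convexity of the inverse,
$$\mathbb E[\mathbf Y_i^{-1}\mid\mathcal E_i]\succeq\big(\mathbb E[\mathbf Y_i\mid\mathcal E_i]\big)^{-1}\succeq\Pr(\mathcal E_i)\,\mathbf I\succeq\mathbf I/2 .$$
The matrix Chernoff bound [20] states that a sum of independent matrices between $\mathbf 0$ and $2\mathbf I$, with mean at least $\nu\mathbf I$, is at least $\nu\mathbf I/2$ except with probability $me^{-\nu/16}$. Here $\nu=32\ell$ and $me^{-2\ell}\le\delta/4$. So the average of the $\mathbf Y_i^{-1}$ lies between $\mathbf I/4$ and $2\mathbf I$.

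Finally, $\mathbf S\mathbf H^{1/2}$ is injective on the range of $\mathbf P$, which gives $\mathbf H^{1/2}\mathbf S^\top\hat{\mathbf C}_i^+\mathbf S\mathbf H^{1/2}=\mathbf Y_i^{-1}$. Thus $\boldsymbol\Pi$ is half that average. □

We call the setup *good* if both conclusions hold, which has probability at least $1-\delta$. From now on we fix a good setup, and expectations are over the remaining samples.

## 3. A ONE-STEP CONTRACTION INEQUALITY

Projection alone does not permit large steps. Even at a point satisfying Eq.(3), a sampled gradient has noise of order $\sqrt{\lambda_1}$. Step 2 of Gradient removes this noise. It uses no labels, and its own noise shrinks together with the quantity being cancelled.

**THEOREM 3.1.** (Step contraction) *Let $n'\ge20\alpha m$.*

*(a) Let $\mathbf w'=\mathbf w-\mathbf Q\hat{\mathbf g}_{n'}(\mathbf w)$, $\mathbf p=\mathbf H^{1/2}(\mathbf w-\mathbf w^*)$ and $\mathbf p'=\mathbf H^{1/2}(\mathbf w'-\mathbf w^*)$. Then $\mathbb E\mathbf p'=(\mathbf I-\boldsymbol\Pi)\mathbf p$, $(\mathbf I-\mathbf P)\mathbf p'=(\mathbf I-\mathbf P)\mathbf p$, and*
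$$\mathbb E\|\mathbf P\mathbf p'\|^2\le\tfrac78\|\mathbf P\mathbf p\|^2+\frac{2m}{n'}\big(\alpha\|(\mathbf I-\mathbf P)\mathbf p\|^2+\sigma^2\big). \tag{6}$$

*(b) Let $\mathbf g$ lie in the range of $\mathbf H$, and let $\mathbf g'=\mathbf g-\hat{\mathbf H}_{n'}\mathbf Q\mathbf g$, $\mathbf q=\mathbf H^{-1/2}\mathbf g$ and $\mathbf q'=\mathbf H^{-1/2}\mathbf g'$. Then $\mathbb E\mathbf q'=(\mathbf I-\boldsymbol\Pi)\mathbf q$, and*
$$\operatorname{Cov}(\mathbf q')\preceq\frac\alpha{n'}\|\mathbf P\mathbf q\|^2\,\mathbf I,\qquad\mathbb E\|\mathbf P\mathbf q'\|^2\le\tfrac78\|\mathbf P\mathbf q\|^2. \tag{7}$$

PROOF. Put $\mathbf z=\mathbf H^{-1/2}\mathbf x$. Eq.(1) and Cauchy–Schwarz give $\mathbb E[(\mathbf z^\top\mathbf v)^2\mathbf z\mathbf z^\top]\preceq\alpha\|\mathbf v\|^2\mathbf I$. The normal equations give $\mathbb E[(y-\mathbf x^\top\mathbf w^*)\mathbf z]=\mathbf 0$. Therefore, for every batch size $n'$,
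$$\mathbf H^{-1/2}\hat{\mathbf g}_{n'}(\mathbf w)=\mathbf p+\boldsymbol\eta,\qquad\mathbb E\boldsymbol\eta=\mathbf 0,\qquad\operatorname{Cov}(\boldsymbol\eta)\preceq\frac2{n'}\big(\alpha\|\mathbf p\|^2+\sigma^2\big)\mathbf I. \tag{8}$$

For (a), we have $\mathbf p'=(\mathbf I-\boldsymbol\Pi)\mathbf p-\boldsymbol\Pi\boldsymbol\eta$. The two identities follow, since $\boldsymbol\Pi=\mathbf P\boldsymbol\Pi\mathbf P$. By Proposition 2.2, $\|\mathbf P-\boldsymbol\Pi\|\le7/8$ and $\operatorname{tr}\boldsymbol\Pi^2\le m$. Hence
$$\mathbb E\|\mathbf P\mathbf p'\|^2\le\tfrac{49}{64}\|\mathbf P\mathbf p\|^2+\frac{2m}{n'}\big(\alpha\|\mathbf p\|^2+\sigma^2\big).$$
This implies Eq.(6), because $49/64+1/10\le7/8$.

For (b), $\mathbf q-\mathbf q'$ is the average of $n'$ copies of $\mathbf z\mathbf z^\top\boldsymbol\Pi\mathbf q$. Its mean is $\boldsymbol\Pi\mathbf q$, and its covariance is at most $(\alpha/n')\|\boldsymbol\Pi\mathbf q\|^2\mathbf I\preceq(\alpha/n')\|\mathbf P\mathbf q\|^2\mathbf I$. It follows that $\mathbb E\|\mathbf P\mathbf q'\|^2\le(49/64+\alpha m/n')\|\mathbf P\mathbf q\|^2$. □

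Eq.(7) has no additive noise term. The component $\mathbf P\mathbf q$ therefore vanishes geometrically at a fixed batch size, while $(\mathbf I-\mathbf P)\mathbf q$ is a martingale with summable variances. This gives the central result of the paper.

**THEOREM 3.2.** (Constrained gradient) *Assume $b\le n$, and define*
$$\mathbf A=\mathbf H^{1/2}\big[(\mathbf I-\boldsymbol\Pi)^{2r}+\zeta\mathbf I\big]\mathbf H^{1/2}.$$
*Then $\mathbf H_c+\zeta\mathbf H\preceq\mathbf A\preceq\mathbf H_c+2\zeta\mathbf H$. For every $\mathbf w$, Gradient$(\mathbf w)$ reads $4b$ samples and returns a vector $\mathbf g$ with*
$$\mathbb E\mathbf g=\mathbf A(\mathbf w-\mathbf w^*),\qquad\operatorname{Cov}(\mathbf g)\preceq\frac{26}b\big(\alpha\|\mathbf w-\mathbf w^*\|_{\mathbf A}^2+\sigma^2\big)\mathbf A. \tag{9}$$

PROOF. The bounds on $\mathbf A$ follow from $\mathbf I-\mathbf P\preceq(\mathbf I-\boldsymbol\Pi)^{2r}\preceq\mathbf I-\mathbf P+\zeta\mathbf I$. The number of samples is $2rb_0+2b=4b$.

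In the coordinates of Theorem 3.1, let $\mathbf p_0,\dots,\mathbf p_r$ be the iterates of Project, and $\mathbf q_0,\dots,\mathbf q_r$ those of step 2. Since $\mathbb E\mathbf q_0=\mathbb E\mathbf p_r$, we have $\mathbb E\mathbf q_r=(\mathbf I-\boldsymbol\Pi)^{2r}\mathbf p_0$. Adding the mean of step 3 gives $\mathbb E\mathbf g$.

For the covariance, write $\mathbf e=\mathbf w-\mathbf w^*$ and $V=\alpha\|\mathbf e\|_{\mathbf A}^2+\sigma^2$. The lower bound on $\mathbf A$ says that
$$\|(\mathbf I-\mathbf P)\mathbf p_0\|^2+\zeta\|\mathbf p_0\|^2\le\|\mathbf e\|_{\mathbf A}^2. \tag{10}$$
Iterating Eq.(6) and using $(7/8)^r\le\zeta/n$, we obtain
$$\mathbb E\|\mathbf P\mathbf p_r\|^2\le\frac{\|\mathbf e\|_{\mathbf A}^2}n+\frac{16mV}{b_0}\le\frac{17mV}{b_0}.$$
In particular, $\alpha\mathbb E\|\mathbf p_r\|^2+\sigma^2\le2V$. The vector $(\mathbf I-\mathbf P)\mathbf p_r=(\mathbf I-\mathbf P)\mathbf p_0$ is deterministic, so Eq.(8) gives
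$$\operatorname{Cov}\big((\mathbf I-\mathbf P)\mathbf q_0\big)\preceq\frac{4V}b(\mathbf I-\mathbf P),\qquad\mathbb E\|\mathbf P\mathbf q_0\|^2\le\frac{17mV}{b_0}+\frac{4mV}b\le\frac{21mV}{b_0}.$$
By Eq.(7),
$$\sum_{i<r}\mathbb E\|\mathbf P\mathbf q_i\|^2\le\frac{168mV}{b_0},\qquad\mathbb E\|\mathbf P\mathbf q_r\|^2\le\frac\zeta n\cdot\frac{21mV}{b_0}\le\frac{\zeta V}b .$$
The sequence $(\mathbf I-\mathbf P)\mathbf q_i$ is a martingale. Summing the covariances of its increments and using $b_0\ge20\alpha mr$,
$$\operatorname{Cov}\big((\mathbf I-\mathbf P)\mathbf q_r\big)\preceq\Big(\frac{4V}b+\frac{168\alpha mV}{b_0^2}\Big)(\mathbf I-\mathbf P)\preceq\frac{13V}b(\mathbf I-\mathbf P).$$
The covariance of a sum of two vectors is at most twice the sum of their covariances. Hence
$$\operatorname{Cov}(\mathbf q_r)\preceq\frac Vb\big[26(\mathbf I-\mathbf P)+2\zeta\mathbf I\big].$$
By Eqs.(8) and (10), the independent term $\zeta\mathbf H^{-1/2}\hat{\mathbf g}_b(\mathbf w)$ has covariance at most $(2\zeta V/b)\mathbf I$. Add the two bounds and multiply on both sides by $\mathbf H^{1/2}$. This gives $\operatorname{Cov}(\mathbf g)\preceq(26V/b)(\mathbf H_c+\zeta\mathbf H)\preceq(26V/b)\mathbf A$. □

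Eq.(9) has the same form as Eq.(8), with $\mathbf A$ in place of $\mathbf H$. Any analysis of SGD that uses only these two moments therefore applies to the new spectrum, which we bound next.

**COROLLARY 3.3.** (Simulated spectrum) *We have $\mathbf A\preceq2\mathbf H$, $\operatorname{tr}\varphi(\mathbf A/\lambda)\le3N$, and $\|\mathbf A\|\le4\lambda N^2/k^2$.*

PROOF. The first bound follows from $\zeta\le1$. Since $\zeta\operatorname{tr}\mathbf H\le\lambda$, Theorems 2.1 and 3.2 give
$$\operatorname{tr}\varphi(\mathbf A/\lambda)\le3(N-k)+2\le 3N,\qquad\varphi(\|\mathbf A\|/\lambda)\le2(N-k)/k+2=2N/k .$$
As $2N/k\ge1$, the last inequality implies $\|\mathbf A\|/\lambda\le(2N/k)^2$. □

## 4. RISK ANALYSIS

### 4.1 Risk

**THEOREM 4.1.** (Risk bound for ICSGD) *There is an absolute constant $C_0$ with the following property. Suppose that Eq.(1) holds and that*
$$n\ge C_0\,\alpha\,\ell^7N_k(\lambda).$$
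*Then ICSGD reads at most $n$ samples, once each. It uses $O(d\log n+m^2)$ memory and $O(nd+\alpha\ell^7k^3)$ time. Its setup is good with probability at least $1-\delta$, and for every good setup,*
$$\mathbb E\,R(\hat{\mathbf w})\le C_0\Big(B(\lambda)+\sigma^2\,\frac{D(\lambda)+m}n\Big). \tag{11}$$

Since $n\ge\alpha\ell^7k$, the time is $O(nd)$ whenever $k\le\sqrt d$.

PROOF. *Parameters.* We have $b\le C\alpha k\ell^4$. For large $C_0$, this gives
$$b\tau\ge n/32,\qquad\theta\le\frac{Ck}{C_0\ell N}\le\frac12,\qquad J\le2\ell,\qquad\rho^\tau\le e^{-2\theta\tau}\le\frac1{4n^2\Lambda}.$$
Lemma 4.3 below gives $\gamma\le3\theta^2/\lambda$. With Corollary 3.3, we obtain $4\gamma J\|\mathbf A\|\le96\ell\theta^2N^2/k^2\le1$. Thus the lemma applies to every eigenvalue of $\mathbf A$.

*The iterates.* For $a\ge0$, define coefficients by
$$\frac{h(z)}{1+ah(z)}=\sum_{t\ge1}K_t(a)z^t,\qquad F_t(a)=aK_t(a),\qquad f_s(a)=\frac1\tau\sum_{t=\tau+1}^{2\tau}\rho^{t-s}F_{t-s}(a), \tag{12}$$
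with $F_t=0$ for $t\le0$. By Theorem 3.2, $\mathbf g_t=\mathbf A(\mathbf w_t-\mathbf w^*)+\boldsymbol\xi_t$, where the $\boldsymbol\xi_t$ are martingale differences. As an identity of formal power series, the momentum recursion reads $\sum_t\mathbf w_tz^t=-h(\rho z)\sum_t\mathbf g_tz^t$. Solving it gives
$$\mathbf w_t=\sum_{s=0}^{t-1}\rho^{t-s}K_{t-s}(\mathbf A)(\mathbf A\mathbf w^*-\boldsymbol\xi_s). \tag{13}$$
Put $\nu=26/b$ and $\kappa=\sum_t\rho^t\operatorname{tr}F_t(\mathbf A)^2$. Eq.(16) and Corollary 3.3 give $\kappa\le CJ^3\theta N$. Hence
$$\alpha\nu\kappa\le C\alpha\ell^5N/n\le1/2,\qquad\text{and in particular }\kappa\le n. \tag{14}$$

*The mean.* By Lemma 4.3, the partial sums $\mathbb E\mathbf w_t=\sum_{i\le t}\rho^iF_i(\mathbf A)\mathbf w^*$ converge to $\mathbf w_\lambda=\mathbf A(\mathbf A+\lambda\mathbf I)^{-1}\mathbf w^*$. This vector minimizes $\|\mathbf u-\mathbf w^*\|_{\mathbf A}^2+\lambda\|\mathbf u\|^2$. Since $\mathbf A\preceq2\mathbf H$, we get $\|\mathbf w_\lambda-\mathbf w^*\|_{\mathbf A}^2\le2B$.

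For each eigenvalue $a$ of $\mathbf A$, Cauchy–Schwarz gives $\big(\sum_{i>t}\rho^iF_i(a)\big)^2\le\kappa\rho^t/(1-\rho)\le n^2\rho^t$. Also $B=\lambda\mathbf w^{*\top}\mathbf H(\mathbf H+\lambda\mathbf I)^{-1}\mathbf w^*$, so $\|\mathbf w^*\|_{\mathbf A}^2\le4\Lambda B$. Therefore
$$\|\mathbb E\mathbf w_t-\mathbf w^*\|_{\mathbf A}^2\le4B+8n^2\Lambda B\rho^t. \tag{15}$$
In particular, $\|\mathbb E\bar{\mathbf w}-\mathbf w^*\|_{\mathbf A}^2\le6B$.

*The noise level.* Let $V_t=\alpha\mathbb E\|\mathbf w_t-\mathbf w^*\|_{\mathbf A}^2+\sigma^2$, $u_0=\sigma^2+4\alpha B$ and $u_1=8\alpha n^2\Lambda B$. Eqs.(9), (13) and (15) give
$$V_t\le u_0+u_1\rho^t+\alpha\nu\sum_{s<t}\rho^{2(t-s)}\operatorname{tr}F_{t-s}(\mathbf A)^2\,V_s .$$
Using Eq.(14) and $\rho^{2(t-s)}\rho^s=\rho^t\rho^{t-s}$, induction yields $V_t\le2u_0+2u_1\rho^t$.

*The average.* Eqs.(9) and (13) also give
$$\mathbb E\|\bar{\mathbf w}-\mathbb E\bar{\mathbf w}\|_{\mathbf A}^2\le\nu\sum_{s\ge0}(2u_0+2u_1\rho^s)\operatorname{tr}f_s(\mathbf A)^2 .$$
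The $j$th eigenvalue of $\mathbf A$ is at most $2\lambda_j$, and $J^2\le4\theta\tau$. So Eq.(17) gives $\sum_s\operatorname{tr}f_s(\mathbf A)^2\le CD/\tau$. Convexity of the square gives $\sum_s\rho^s\operatorname{tr}f_s(\mathbf A)^2\le\rho^\tau\kappa$. The variance is thus at most $Cu_0D/n+2B$. Since $\alpha D\le\alpha N\le n$,
$$\mathbb E\|\bar{\mathbf w}-\mathbf w^*\|_{\mathbf A}^2\le C(B+\sigma^2D/n).$$

*The last projection.* Put $\mathbf e=\bar{\mathbf w}-\mathbf w^*$. The final batch sizes satisfy
$$\sum_i\frac{(7/8)^{r-i}}{n_i}\le\frac{128}n\sum_{j\ge0}(14/15)^j\le\frac Cn .$$
Theorem 3.1(a) and Eq.(10) now give
$$\mathbb E[R(\hat{\mathbf w})\mid\bar{\mathbf w}]\le\|\mathbf e\|_{\mathbf A}^2+\frac{Cm}n\big(\alpha\|\mathbf e\|_{\mathbf A}^2+\sigma^2\big).$$
Since $\alpha m\le n$, Eq.(11) follows.

*Resources.* The setup, the main loop and the last projection read at most $n/4$, $n/2$ and $n/4$ samples. The state consists of $J+O(1)$ vectors, the sketch, and $O(1)$ matrices of order $m$.

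After the setup, a sample costs one inner product and one vector addition. Applying $\mathbf Q$ costs $O(d\log d+m^2)$ and occurs at most once per $b_0\ge m\ell$ samples. Updating the momenta costs $O(Jd)$ per $4b$ samples. These costs total $O(nd)$. The setup costs $O\big(\alpha\ell(m+\ell)(d\log d+m^2)\big)=O(nd+\alpha\ell^7k^3)$. □

The theorem also gives a regret bound of the kind sought in [15], for independent samples and without strong convexity.

**COROLLARY 4.2.** (Regret) *Suppose that $\operatorname{tr}\mathbf H$ and a positive number $\Omega\ge\sum_{j>k}\lambda_j$ are given. An online learner with $\tilde O(d+k^2)$ memory produces predictors $\mathbf u_1,\dots,\mathbf u_T$ such that, conditionally on an event of probability at least $1-\delta$,*
$$\sum_{t=1}^T\mathbb E\,R(\mathbf u_t)\le O(\sigma^2d\log T)+\tilde O\big(\alpha kR(\mathbf 0)+\alpha\Omega\|\mathbf w^*\|^2\big).$$

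PROOF. Divide time into blocks of lengths $1,2,4,\dots$. Use $\Lambda=\max\{1,T\operatorname{tr}\mathbf H/\Omega\}$ and failure probability $\delta/T$ in every block. Let $G=2C_0\alpha\ell^7$, with $\ell$ evaluated at $n=T$.

On a block of length $n\ge Gk$, run ICSGD with $\lambda=G\Omega/n$. Then $N\le k+\Omega/\lambda\le2n/G$, so Theorem 4.1 applies. Predicting with its output throughout the next block costs $O(G\Omega\|\mathbf w^*\|^2+\sigma^2d)$. Predict with $\mathbf 0$ during the first $O(Gk)$ rounds, and sum over the $O(\log T)$ blocks. □

### 4.2 Learning rate strategy

With one weakly damped momentum vector, noise persists for a long time in every direction. The $J$ vectors supply one damping rate for each dyadic frequency. The following deterministic lemma quantifies this effect.

**LEMMA 4.3.** (Momentum filter) *Let $\theta\le1/2$. Then $\gamma\le3\theta^2/\lambda$. If $0\le a\le1/(4\gamma J)$, the coefficients in Eq.(12) satisfy $\sum_t\rho^tF_t(a)=a/(a+\lambda)$, and*
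$$\sum_t\rho^tF_t(a)^2\le CJ^3\theta\,\varphi(a/\lambda), \tag{16}$$
$$\sum_{s\in\mathbb Z}f_s(a)^2\le\frac C\tau\Big(1+\frac{J^2}{\theta\tau}\Big)\min\{1,a/\lambda\}^2. \tag{17}$$

PROOF. For $|z|<1$, put $u=(1-z)/(1+z)$, so that $\operatorname{Re}u>0$. Substitution in Eq.(4) gives
$$h(z)=\gamma\,(1/u-u)\,\Phi(u),\qquad\Phi(u)=\sum_{i=0}^{J-1}\frac1{u+2^{-i}} .$$
At $z=\rho$ we have $u=\theta$ and $\Phi(\theta)\ge1/(2\theta)$. Thus $1/\lambda\ge3\gamma/(8\theta^2)$, which proves the first claim. The other claims are trivial for $a=0$, so assume $a>0$.

*A lower bound on $|1+ah|$.* By conjugation, we may assume $\psi=\arg u\in[0,\pi/2)$. Write
$$1+ah=X+Y,\qquad X=1-a\gamma u\Phi,\qquad Y=a\gamma\Phi/u .$$
Each $u/(u+2^{-i})$ has modulus at most $1$ and argument in $[0,\psi]$. Hence $|1-X|\le1/4$ and $\arg X\in(-\pi/2,0]$. Also $\arg\Phi\in[-\psi,0]$ and $\arg Y=\arg\Phi-\psi$. The angle between $X$ and $Y$ is therefore at most $\pi/2+|\arg\Phi|$, and
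$$|1+ah|\ge|X|\cos(\arg\Phi)\ge\frac34\cdot\frac{\operatorname{Re}\Phi}{|\Phi|}\ge\frac34\cos\psi. \tag{18}$$

Suppose $|u|\le1$. Let $\chi=\max\{|u|,\theta\}$, and choose $i$ with $\chi\le2^{-i}\le2\chi$. Since $\operatorname{Re}\frac1{1+v}\ge\frac12$ for $|v|\le1$, $v\ne-1$, the $i$th term of $\Phi$ has real part at least $1/(4\chi)$. Every term has positive real part and modulus at most $1/\chi$. Thus $\operatorname{Re}\Phi/|\Phi|\ge1/(4J)$. If instead $|u|>1$, then $|Y|\le1/4$ and $|1+ah|\ge1/2$.

In both cases $|1+ah|\ge1/(6J)$. So $F(z)=ah/(1+ah)=1-1/(1+ah)$ is analytic in the open unit disc, with $F(\rho)=a/(a+\lambda)$ and
$$|F(z)|\le7J\min\{1,a|h(z)|\}. \tag{19}$$

*Proof of Eq.(16).* Write $1-\beta z=\frac{1-z}2\big[(1+\beta)+(1-\beta)/u\big]$. For $\beta\in[0,1]$, this shows $|1-\beta z|\ge(1+\beta)|1-z|/2$. Hence $|h(z)|\le4\gamma J/|1-z|^2$.

On $z=\sqrt\rho\,e^{\mathrm i\omega}$ with $|\omega|\le\pi$, we have $|1-z|^2\ge(\theta^2+\omega^2)/C$. So $a|h|\le x/(1+\omega^2/\theta^2)$ with $x=CJa/\lambda$. By Parseval's identity and Eq.(19),
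$$\sum_t\rho^tF_t(a)^2\le CJ^2\theta\int_{\mathbb R}\min\Big\{1,\frac x{1+v^2}\Big\}dv\le CJ^2\theta\min\{\pi x,4\sqrt x\}\le CJ^3\theta\,\varphi(a/\lambda).$$

*Proof of Eq.(17).* Let $W(\omega)=\frac1\tau\sum_{t=\tau+1}^{2\tau}e^{\mathrm it\omega}$. By Parseval's identity, the left side of Eq.(17) equals
$$\frac1{2\pi}\int_{-\pi}^\pi|W(\omega)|^2\,|F(\rho e^{\mathrm i\omega})|^2d\omega .$$
The coefficients of $h$ are nonnegative, so $|h(\rho e^{\mathrm i\omega})|\le h(\rho)=1/\lambda$.

For $|\omega|\le\theta$, we have $|\tan\arg u|=(1-\theta^2)|\sin\omega|/(2\theta)\le1/2$. Eq.(18) then gives $|F|\le4\min\{1,a/\lambda\}$. The total mass of $|W|^2/(2\pi)$ is $1/\tau$.

For $|\omega|>\theta$, use Eq.(19). Since $|W(\omega)|\le\pi/(\tau|\omega|)$, this region has mass at most $\pi/(\theta\tau^2)$. Adding the two contributions proves Eq.(17). □

## 5. CONSEQUENCES

### 5.1 Optimization study

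Suppose that $\sqrt d$ eigenvalues lie anywhere in $[1,\operatorname{poly}(d)]$ and the others lie in $[1,2]$. For constant $\alpha$ and $\lambda$, ICSGD attains Eq.(11) with $\tilde O(d)$ samples, $\tilde O(d)$ memory and $O(d)$ amortized time per sample. A standard packing argument shows that an effective preconditioner for such matrices takes $\Omega(d^{3/2})$ bits to describe, in any format.

**PROPOSITION 5.1.** (Cost of a stored preconditioner) *Let $k<d/2$, $K\ge1$ and $L\ge CK^2$. For a $k$-dimensional subspace $U$ with projector $\mathbf P_U$, let $\mathbf H_U=\mathbf I+L\mathbf P_U$. Suppose that a family of positive definite matrices contains, for each $U$, a member $\mathbf W$ for which $\mathbf W^{1/2}\mathbf H_U\mathbf W^{1/2}$ has condition number at most $K$. Then the family has at least $2^{k(d-k)}$ members.*

PROOF. For an absolute $c>0$, there are $2^{k(d-k)}$ such subspaces whose projectors are pairwise at spectral distance at least $c$ [19]. Suppose that one $\mathbf W$ serves two of them, $U$ and $U'$. Then $\|\mathbf v\|_{\mathbf H_U}^2/\|\mathbf v\|_{\mathbf H_{U'}}^2$ varies over $\mathbf v$ by a factor of at most $K^2$. This ratio equals $1$ on vectors orthogonal to both subspaces, and it is at least $1+Lc^2$ for some $\mathbf v\perp U'$. This is impossible when $L\ge K^2/c^2$. □

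Next take Gaussian features with $\lambda_j=j^{-a}$, $a>2$, and $\lambda=\lambda_d$. Then $N_k=O\big(d\,(d/k)^{a/2-1}\big)$. The table lists sufficient sample sizes, without logarithms, for $0\le\mu\le1$. The third row is an idealized benchmark. It receives $d^\mu$ exact eigenvectors for free, rescales them, and uses the momentum of Section 4.2.

| Method | Memory | Samples | Case $a=4$, $\mu=0$ |
|---|---|---|---|
| Averaged SGD [1, 22] | $d$ | $d^a$ | $d^4$ |
| Accelerated SGD [10] | $d$ | $d^{(a+1)/2}$ | $d^{5/2}$ |
| Stored eigenvectors with momentum (*cf.* [21] for $\mu=0$) | $d^{1+\mu}$ | $d^{1+(1-\mu)(a-2)/2}$ | $d^2$ |
| ICSGD with $k=d^{(1+\mu)/2}$ | $d^{1+\mu}$ | $d^{1+(1-\mu)(a-2)/4}$ | $d^{3/2}$ |
| RLS | $d^2$ | $d$ | $d$ |

### 5.2 Extension to other losses

Least squares is a subroutine of the usual majorization method for linear prediction, so the memory saving carries over. Let $l(\cdot,y)$ satisfy $0<\mu\le l''\le1$, and let $\mathbf w^*$ minimize $\mathbb E\,l(\mathbf x^\top\mathbf w,y)$. Assume $\lambda_d>0$. Assume Eq.(1) with the residual replaced by $l'(\mathbf x^\top\mathbf w^*,y)$, which we take to be square integrable.

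**COROLLARY 5.2.** (Linear convergence) *With $\tilde O(d+k^2)$ memory and*
$$\tilde O\Big(\mu^{-3}\Big[\alpha k+\alpha\sum_{j>k}\sqrt{\lambda_j/\lambda_d}+\sigma^2d/\epsilon\Big]\log\big(2+\|\mathbf w^*\|_{\mathbf H}^2/\epsilon\big)\Big)$$
*samples, one can attain $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_{\mathbf H}^2\le\epsilon$, conditionally on an event of probability at least $1-\delta$.*

PROOF. Given $\mathbf w$, put $\mathbf e=\mathbf w-\mathbf w^*$ and regress the label $-l'(\mathbf x^\top\mathbf w,y)$ on $\mathbf x$. By the mean value theorem, the exact solution is $\boldsymbol\Delta=-\mathbf H^{-1}\bar{\mathbf H}\mathbf e$ for some $\mu\mathbf H\preceq\bar{\mathbf H}\preceq\mathbf H$. Hence
$$\|\boldsymbol\Delta\|_{\mathbf H}\le\|\mathbf e\|_{\mathbf H},\qquad\|\mathbf e+\boldsymbol\Delta\|_{\mathbf H}\le(1-\mu)\|\mathbf e\|_{\mathbf H}.$$
The residual of this regression is at most $|l'(\mathbf x^\top\mathbf w^*,y)|+|\mathbf x^\top\mathbf e|+|\mathbf x^\top\boldsymbol\Delta|$ in absolute value. So Eq.(1) holds with noise level $3\sigma^2+6\alpha\|\mathbf e\|_{\mathbf H}^2$.

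Run ICSGD with $\lambda=\mu^2\lambda_d/(8C_0)$. Choose $n\ge96C_0\alpha d/\mu^2$ large enough for Theorem 4.1. Since $d\le N_k(\lambda_d)$, a value $\tilde O(\alpha N_k(\lambda_d)/\mu^2)$ suffices. The output satisfies
$$\mathbb E\|\hat{\boldsymbol\Delta}-\boldsymbol\Delta\|_{\mathbf H}^2\le\frac{\mu^2}4\|\mathbf e\|_{\mathbf H}^2+\frac{6C_0\sigma^2d}n .$$
By Minkowski's inequality, the update $\mathbf w\leftarrow\mathbf w+\hat{\boldsymbol\Delta}$ takes the root mean square error from $E$ to at most $(1-\mu/2)E+\sqrt{6C_0\sigma^2d/n}$. Increase $n$ to at least $96C_0\sigma^2d/(\mu^2\epsilon)$. Starting from $\mathbf 0$, repeat $O\big(\mu^{-1}\log(2+\|\mathbf w^*\|_{\mathbf H}^2/\epsilon)\big)$ times, dividing $\delta$ among the setups. □

## 6. CONCLUSION

CSGD removes one direction from least squares by storing one normal equation. We have shown that, for independent samples, $k$ directions can be removed with $\tilde O(d+k^2)$ memory, because the constraints can be recovered from the stream whenever they are needed. Nearly linear memory therefore removes $\sqrt d$ directions.

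The analysis assumes fourth moment bounds and exact arithmetic. The logarithmic factors are not optimized, and we report no experiments. We also prove no matching lower bound. Whether the term $k^2$ is necessary is closely related to the question of Sharan, Sidford and Valiant [18] on ill-conditioned regression with subquadratic memory.
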